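# Common Chebyshev Centers for Affine Sections of Sets Induced by Quadratic Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded set of matrices induced by a quadratic matrix inequality (QMI) has a point that is a Chebyshev center for all norms at once. This paper determines which linear constraints preserve this property. We intersect such a set, assumed to have nonempty interior, with the translates of a subspace that meet the interior. Either all of these sections have a center common to all norms, or almost none has. The first case occurs exactly when the subspace has dimension at most one, is a block subspace, or, after a normalization determined by the QMI, consists of the two-block diagonal, symmetric, skew-symmetric, or complex matrices. For an arbitrary subspace of $p\times q$ matrices with maximal rank $k\geq1$, the analytic center of each such section is optimal in every norm up to the factor $2k/(k+1)$. This factor is best possible, except perhaps when $k=p=q$. Applications to data-driven modeling with prior knowledge are given.

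## 1 Introduction

Under an energy bound on the noise, the linear systems that explain a data set form a set induced by a quadratic matrix inequality (QMI) [2]. A Chebyshev center of this set is an estimate with the smallest worst-case error. Such centers normally depend on the norm in which the error is measured. Shakouri, van Waarde, and Camlibel [1] showed that, for bounded QMI-induced sets, one matrix is a Chebyshev center for all norms. The estimate can therefore be computed before the norm is chosen.

In practice, data come with prior knowledge: some entries are known, subsystems are decoupled, or a matrix is symmetric (see, e.g., [3]). Such knowledge cuts the QMI-induced set by an affine subspace. One type of constraint, which covers known columns of the system matrices, is shown in [1, Sec. 4.3] to give a QMI-induced set again. This raises the question that we study: *for which linear prior knowledge does one estimate remain optimal for all norms?*

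Several results are related to this question. The completion theorem of Parrott [4] and Davis, Kahan, and Weinberger [5] describes the contractions with one unknown block, and yields a common center in that case. A classical theorem of Brunn says that, in dimension at least three, a convex body whose hyperplane sections are all centrally symmetric is an ellipsoid (see [6]). There the directions are arbitrary and the body is sought, whereas here the body is given and the directions are sought. Subspaces in which one matrix is *nearest* to a given matrix for all unitarily invariant norms go back to Fan and Hoffman [7]. They were recently characterized by Noferini and Poloni [8], in connection with the contractive projections of Arazy and Friedman [9]. That problem concerns the distance to a subspace rather than the shape of a section. Analytic centers have been studied for linear matrix inequalities [10] and used in bounded-error estimation [11], and the asymmetry of convex sets is treated in [12]. We know of no earlier classification of the constraints that preserve a common center.

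We give this classification for bounded QMI-induced sets with nonempty interior, and for sections that meet the interior (Theorem 5). Checking that the listed subspaces work is short. The main work is to show that there are no others. We then bound the loss incurred by a single estimate under arbitrary linear constraints (Theorem 10). Throughout, a common center must serve *all* norms on the space of matrices. We do not classify the constraints for which one center serves only the unitarily invariant norms.

Section 2 collects preliminaries, Section 3 contains the main results, Section 4 applies them to data-driven modeling, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

The space $\mathbb R^{p\times q}$ carries the inner product $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, with norm $|\cdot|_{\rm F}$ and orthogonal complements $\mathcal W^\perp$. The symmetric $n\times n$ matrices are denoted by $\mathbb S^n$, and singular values by $\sigma_1\geq\sigma_2\geq\cdots$. The *maximal rank* of a subspace is the largest rank of its elements. We write
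$$\mathcal S=\{X\in\mathbb R^{p\times q}:\sigma_1(X)\leq1\},\qquad \widetilde X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},$$
$$f(X)=\det(I-X^\top X)=\det(I-\widetilde X).$$

### 2.2 Common Chebyshev centers

For a nonempty compact set $\mathcal X$ and a norm $|\cdot|$, let
$$\operatorname{err}(C,\mathcal X)=\max_{X\in\mathcal X}|X-C|,\qquad \operatorname{rad}\mathcal X=\min_{C\in\mathbb R^{p\times q}}\operatorname{err}(C,\mathcal X).$$
The minimizers are the Chebyshev centers of $\mathcal X$.

**Definition 1.** A *common center* of $\mathcal X$ is a matrix that is a Chebyshev center for every norm on $\mathbb R^{p\times q}$.

This notion is invariant under invertible affine maps. The following elementary fact turns it into a geometric one.

**Proposition 2.** *Let $\mathcal X$ be nonempty, compact, and convex.*

*(a) If $\lambda\geq0$ and $\operatorname{err}(C,\mathcal X)\leq\lambda\operatorname{rad}\mathcal X$ for every norm, then every affine function $\phi$ satisfies*
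$$\phi(C)\geq(1-\tfrac\lambda2)\max_{\mathcal X}\phi+\tfrac\lambda2\min_{\mathcal X}\phi .$$

*(b) $C$ is a common center if and only if $\mathcal X=2C-\mathcal X$. In particular, a common center is unique.*

*Proof.* (a) We may assume that $\phi$ is linear. For the norm $|\phi(X)|+\varepsilon|X|_{\rm F}$, the error of $C$ is at least $\max\phi-\phi(C)$. The midpoint of a maximizer and a minimizer of $\phi$ has error at most $\frac12(\max\phi-\min\phi)+O(\varepsilon)$. Let $\varepsilon\to0$.

(b) For a common center, part (a) applied to $\pm\phi$ gives $2\phi(C)=\max\phi+\min\phi$. Hence $\mathcal X-C$ and $C-\mathcal X$ have the same support function. Conversely, symmetry gives $2|X-C|=|X-(2C-X)|\leq2\operatorname{rad}\mathcal X$ for all $X\in\mathcal X$. ∎

### 2.3 Sections of sets induced by quadratic matrix inequalities

For $\Pi\in\mathbb S^{q+p}$, partitioned with $\Pi_{22}\in\mathbb S^p$, let
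$$\mathcal Z_p(\Pi)=\Big\{Z\in\mathbb R^{p\times q}:\begin{bmatrix}I\\Z\end{bmatrix}^\top\Pi\begin{bmatrix}I\\Z\end{bmatrix}\geq0\Big\}.$$
We call $\Pi$ *regular* if
$$P:=-\Pi_{22}>0\quad\text{and}\quad Q:=\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21}>0.$$
With $\hat Z=P^{-1}\Pi_{21}$, the QMI reads $Q-(Z-\hat Z)^\top P(Z-\hat Z)\geq0$. Hence, as in [2], the map
$$Z\mapsto P^{1/2}(Z-\hat Z)Q^{-1/2}\tag{1}$$
takes $\mathcal Z_p(\Pi)$ onto $\mathcal S$.

Let $\mathcal V$ be a subspace of $\mathbb R^{p\times q}$. A *proper $\mathcal V$-section* is a set $\mathcal Z_p(\Pi)\cap(Z_0+\mathcal V)$ that meets the interior of $\mathcal Z_p(\Pi)$. These sections are indexed by an open convex subset $\Omega$ of $\mathbb R^{p\times q}/\mathcal V$, and "almost all" refers to Lebesgue measure on $\Omega$. The *analytic center* of a section is its point that maximizes $\det(Q-(Z-\hat Z)^\top P(Z-\hat Z))$.

The map (1) takes proper $\mathcal V$-sections to proper $\mathcal W$-sections of $\mathcal S$, where
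$$\mathcal W:=P^{1/2}\mathcal VQ^{-1/2}.$$
It takes analytic centers to maximizers of $f$. We use these coordinates in the proofs.

For $X$ in the interior of $\mathcal S$, let $A=(I-XX^\top)^{-1}$, $B=(I-X^\top X)^{-1}$, and $Y=XB$. For $\Delta\in\mathbb R^{p\times q}$, define
$$N:=(I-\widetilde X)^{-1}\widetilde\Delta=\begin{bmatrix}A&Y\\Y^\top&B\end{bmatrix}\widetilde\Delta=\begin{bmatrix}Y\Delta^\top&A\Delta\\B\Delta^\top&Y^\top\Delta\end{bmatrix}.\tag{2}$$
This matrix is similar to a symmetric matrix congruent to $\widetilde\Delta$. Moreover, $X+\Delta\in\mathcal S$ if and only if all eigenvalues of $N$ are at most $1$. For small $t$,
$$\log f(X+t\Delta)=\log f(X)-\sum_{j\geq1}\frac{t^j}{j}\operatorname{tr}N^j.\tag{3}$$
Thus $\log f$ has a negative definite Hessian. The analytic center is therefore unique, and it depends real-analytically on the section by the implicit function theorem. Since $\operatorname{tr}N=2\langle Y,\Delta\rangle$, it is characterized by $Y\in\mathcal W^\perp$.

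Finally, the singular value decomposition shows that $X\mapsto Y$ maps the interior of $\mathcal S$ onto $\mathbb R^{p\times q}$, and that
$$A=\tfrac12\big(I+(I+4YY^\top)^{1/2}\big),\qquad B=\tfrac12\big(I+(I+4Y^\top Y)^{1/2}\big).\tag{4}$$

### 2.4 Block and reflective subspaces

**Definition 3.** A *block subspace* has the form $\{ETF^\top:T\in\mathbb R^{r\times s}\}$ for fixed $E$ and $F$ of full column rank. A subspace is *reflective* if it equals $O_1\mathcal W_0O_2$, where $O_1,O_2$ are orthogonal and $\mathcal W_0$ consists of

1. all matrices $\operatorname{diag}(X_1,X_2)$, with two rectangular blocks of fixed positive sizes;
2. all symmetric matrices ($p=q$);
3. all skew-symmetric matrices ($p=q$); or
4. all matrices $\begin{bmatrix}X_1&-X_2\\X_2&X_1\end{bmatrix}$, that is, the real forms of complex matrices ($p,q$ even).

We call a subspace *cube-closed* if it contains $XX^\top X$ whenever it contains $X$. Let
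$$\{X_1,X_2,X_3\}=\sum_\pi X_{\pi(1)}X_{\pi(2)}^\top X_{\pi(3)},$$
where the sum runs over all six permutations. By polarization, a cube-closed subspace is closed under this product. The form $\langle\{X_1,X_2,X_3\},X_4\rangle$ is symmetric in all four arguments.

**Proposition 4.** *Let $\rho$ be the reflection that equals $-\mathrm{id}$ on $\mathcal W$ and $\mathrm{id}$ on $\mathcal W^\perp$.*

*(a) If $\mathcal W$ is reflective, then $\rho$ preserves singular values, and $\mathcal W$ is cube-closed.*

*(b) If $\mathcal W$ and $\mathcal W^\perp$ are cube-closed, then $\mathcal W$ is a block subspace or is reflective.*

*Proof.* (a) Cube-closedness is immediate. For each $\mathcal W_0$, the reflection is either $X\mapsto\pm X^\top$ or a two-sided multiplication by orthogonal matrices.

(b) The four-linear form vanishes if one or three of its arguments lie in $\mathcal W$ and the others lie in $\mathcal W^\perp$. Hence $\rho$ preserves $\operatorname{tr}(X^\top X)^2$ as well as $\operatorname{tr}X^\top X$. The first quantity is the square of the second exactly when $\operatorname{rank}X\leq1$, so $\rho$ preserves the set of rank-one matrices.

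A linear bijection with this property has the form $X\mapsto O_1XO_2$ or, if $p=q$, $X\mapsto O_1X^\top O_2$, with invertible $O_1,O_2$ [13]. As $\rho$ preserves the Frobenius norm, both factors can be taken orthogonal.

For the first form, $\rho^2=\mathrm{id}$ means that $O_1^2$ and $O_2^2$ both equal $I$ or both equal $-I$. With $I$, diagonalizing $O_1$ and $O_2$ gives type 1 or a block subspace. With $-I$, we get $\mathcal W=\{X:O_1X=XO_2\}$, which is of type 4. For the second form, $\rho^2=\mathrm{id}$ gives $O_2=\pm O_1$. Then $\rho(O_1X)=\pm O_1X^\top$, and we obtain type 2 or 3. ∎

## 3 Main results

Our first theorem lists all constraints that preserve a common center.

**Theorem 5.** *Let $\Pi$ be regular and let $\mathcal V$ be a subspace of $\mathbb R^{p\times q}$. The following statements are equivalent:*

*(a) Every proper $\mathcal V$-section of $\mathcal Z_p(\Pi)$ has a common center.*

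*(b) The proper $\mathcal V$-sections that have a common center do not form a null set.*

*(c) $\dim\mathcal V\leq1$, or $\mathcal V$ is a block subspace, or $P^{1/2}\mathcal VQ^{-1/2}$ is reflective.*

*If these statements hold and $\dim\mathcal V\geq2$, then the common center is the analytic center.*

When the conditions fail, even the spectral and Frobenius norms may disagree. For example, the diagonal $3\times3$ matrices in $\mathcal S$ with trace $2$ form a triangle. Its unique Chebyshev center for the Frobenius norm is $\frac23I$. In the spectral norm this center has error $\frac23$, while $\frac12I$ has error $\frac12$.

The proof rests on three lemmas. The symmetry of a section concerns only the largest singular value. The first lemma lets us pass from this to the whole polynomial $f$.

**Lemma 6.** *Let $\mathcal W$ have dimension at least $2$ and maximal rank $k\geq2$. If $p=q=2$, assume that $\mathcal W$ contains a matrix with distinct singular values. Then, for almost all $X$, the polynomial $\Delta\mapsto f(X+\Delta)$ on $\mathcal W$ is irreducible over $\mathbb C$.*

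*Proof.* Choose $\Delta_0\in\mathcal W$ of rank $k$, with distinct singular values if $p=q=2$. After orthogonal changes of bases, $\Delta_0$ is diagonal with leading entries $\delta_1,\dots,\delta_k>0$. Since $\operatorname{rank}\widetilde\Delta\leq2k$ on $\mathcal W$, the polynomial $f(X+\Delta)$ has degree at most $2k$ in $\Delta\in\mathcal W$.

*Step 1.* We show that, as $X$ ranges over $\mathbb C^{p\times q}$, the roots of $t\mapsto f(X+t\Delta_0)$ have the full symmetric group $S_{2k}$ as their monodromy group. We do so by exhibiting transpositions, as in [14].

For $X=\operatorname{diag}(x_1,\dots,x_k,0,\dots)$, the polynomial equals $h_1\cdots h_k$, where $h_i(t)=1-(x_i+t\delta_i)^2$. Its roots are
$$t_i^\pm=(\pm1-x_i)/\delta_i .$$
They are single-valued on the connected set of $x\in\mathbb C^k$ where they are distinct. This gives a consistent labeling.

Let $i\neq j$, and let $\epsilon,\eta$ be signs with $\epsilon\neq\eta$ or $\delta_i\neq\delta_j$. Then $x$ can be chosen so that $t_i^\epsilon=t_j^\eta$ and no other roots coincide. Perturb $x_i$ slightly. Near the former double root, $h_ih_j$ now has a nondegenerate critical point with a small critical value $c\neq0$. Placing $z$ in entry $(i,j)$ of $X$ replaces $h_ih_j$ by $h_ih_j-z^2$ and leaves the other factors unchanged. A small loop from $z=0$ around $z=\sqrt c$ therefore exchanges $t_i^\epsilon$ and $t_j^\eta$ and fixes the other roots.

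These transpositions form a connected graph on the roots if $k\geq3$, or if $k=2$ and $\delta_1\neq\delta_2$. In the remaining case, $k=2$ and $(p,q)\neq(2,2)$, say $q\geq3$. Placing $z$ in entry $(1,3)$ replaces $h_1$ by $h_1-z^2$. With $x_2$ large, a loop around $z=1$ exchanges only $t_1^+$ and $t_1^-$, and the graph is again connected. Transpositions that form a connected graph generate $S_{2k}$.

*Step 2.* Write $\mathcal W=\mathcal W'\oplus\mathbb R\Delta_0$ and consider
$$g=f(X+D+t\Delta_0),\qquad X\in\mathcal W^\perp,\quad D\in\mathcal W'.$$
Let $K$ be the field of complex rational functions of $X$, with algebraic closure $\bar K$. Monodromy and Galois groups coincide [14], and a shift along $\Delta_0$ only translates the roots. Hence the Galois group of $g$ over $K(D)$ is $S_{2k}$. Its Galois group over $\bar K(D)$ is a normal subgroup, and so is either transitive or trivial.

By the degree bound, the coefficient of $t^{2k}$ does not depend on $D$. Gauss's lemma now shows that $g$ is either irreducible in $\bar K[D,t]$ or a product of $2k$ factors of total degree one. In the first case we are done by the Bertini–Noether theorem [15]: an absolutely irreducible polynomial remains so when its parameters are specialized outside a proper algebraic set.

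*Step 3.* In the second case, $f(X+\cdot)$ is a product of affine functions on $\mathcal W$ for almost all $X$. Fix a plane $\mathcal P\subseteq\mathcal W$. A matrix with $\sigma_1=\sigma_2=1$ is specified by a plane in $\mathbb R^q$, an isometry of this plane into $\mathbb R^p$, and a contraction between the orthogonal complements. The semialgebraic set of these matrices thus has dimension at most
$$2(q-2)+(2p-3)+(p-2)(q-2)=pq-3.$$
For almost all interior points $X$ of $\mathcal S$, the plane $X+\mathcal P$ misses this set. Since $\sigma_1$ is convex, and smooth where it is simple, this plane cuts $\mathcal S$ in a compact convex region with smooth boundary. But $f$ vanishes on the boundary, which therefore lies in finitely many lines. The region is then a polygon, a contradiction. ∎

The second lemma converts symmetry into an algebraic identity.

**Lemma 7.** *Let $\mathcal W$ be as in Lemma 6, and suppose that the centrally symmetric proper $\mathcal W$-sections of $\mathcal S$ do not form a null set. Then, with $A$ and $B$ given by (4),*
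$$\operatorname{tr}(Y\Delta^\top)^3+3\operatorname{tr}(Y\Delta^\top A\Delta B\Delta^\top)=0\quad\text{for all }Y\in\mathcal W^\perp,\ \Delta\in\mathcal W.\tag{5}$$

*Proof.* Take a symmetric proper section on whose affine hull $f$ is irreducible. Its center $X$ is an interior point of $\mathcal S$. The polynomials $f(X+\Delta)$ and $f(X-\Delta)$ on $\mathcal W$ both vanish on the boundary of the section translated by $-X$. This boundary has dimension $\dim\mathcal W-1$, so the two polynomials share a nonconstant factor. They are irreducible and take the same nonzero value at $\Delta=0$, so they are equal.

By (3), $\operatorname{tr}N=\operatorname{tr}N^3=0$ for all $\Delta\in\mathcal W$. In particular, $X$ is the analytic center. For fixed $\Delta$, the value of $\operatorname{tr}N^3$ at the analytic center is a real-analytic function on the connected set $\Omega$. By Lemma 6 it vanishes on a set that is not null, so it vanishes identically.

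Every $Y\in\mathcal W^\perp$ arises from an analytic center. By (2), $\operatorname{tr}N^3$ is twice the left-hand side of (5). ∎

The third lemma solves this identity. Its proof adapts the Peirce decomposition of Jordan triple systems [16] and a maximal-rank argument of Flanders [17].

**Lemma 8.** *If $\mathcal W\neq\{0\}$ satisfies (5), then $\mathcal W$ is a block subspace or is reflective.*

*Proof.* Let $G=YY^\top$ and $H=Y^\top Y$. By (4), $A=I+G-G^2+\cdots$ and $B=I+H-H^2+\cdots$. The terms of degree one in $Y$ in (5) give $\langle Y,\Delta\Delta^\top\Delta\rangle=0$, so $\mathcal W$ is cube-closed. The terms of degrees three and five give
$$\operatorname{tr}(Y\Delta^\top)^3+3\operatorname{tr}(Y\Delta^\top G\Delta\Delta^\top)+3\operatorname{tr}(Y\Delta^\top\Delta H\Delta^\top)=0,\tag{6}$$
$$\operatorname{tr}(Y\Delta^\top G\Delta H\Delta^\top)=\operatorname{tr}(Y\Delta^\top G^2\Delta\Delta^\top)+\operatorname{tr}(Y\Delta^\top\Delta H^2\Delta^\top).\tag{7}$$

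Let $k$ be the maximal rank of $\mathcal W$. The elements of rank $k$ span $\mathcal W$. Write such an element as $\sum_i\mu_ie_i$, where the $\mu_i$ are its distinct positive singular values and the $e_i$ are the corresponding partial isometries. Repeated cubing gives $\sum_i\mu_i^{3^m}e_i\in\mathcal W$ for all $m\geq0$, and hence $e_i\in\mathcal W$. The sums $\sum_i\pm e_i$ show that $\mathcal W$ is spanned by partial isometries of rank $k$.

Let $e\in\mathcal W$ be any such partial isometry. We show that either $\mathcal W$ is a block subspace or
$$\langle YY^\top Y,e\rangle=0\quad\text{for all }Y\in\mathcal W^\perp.\tag{8}$$
This suffices: if (8) holds for every $e$, then $\mathcal W^\perp$ is cube-closed and Proposition 4(b) applies.

Choose orthonormal bases with $e=\operatorname{diag}(I_k,0)$, and partition matrices as
$$\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad a=s+\kappa,\quad s=s^\top,\quad\kappa=-\kappa^\top.$$
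Let $\mathcal J=\{y\in\mathbb S^k:\operatorname{diag}(y,0)\in\mathcal W\}$, and let $\mathcal J^\perp$ be its complement in $\mathbb S^k$. The space $\mathcal J$ contains $I$ and is cube-closed. Expanding $(I+ty)^3$ shows that it contains the squares of its elements, and hence all polynomials in them.

For $y\in\mathcal J$, the operator $T_y=\frac12\{e,\operatorname{diag}(y,0),\,\cdot\,\}$ acts by
$$T_y\begin{bmatrix}s+\kappa&b\\c&d\end{bmatrix}=\begin{bmatrix}\frac32(ys+sy)+\frac12(y\kappa+\kappa y)&yb\\cy&0\end{bmatrix}.$$
It is self-adjoint and preserves $\mathcal W$. Hence $T_y$ and its spectral projections preserve both $\mathcal W$ and $\mathcal W^\perp$. The operator $T_I$ has eigenvalues $3$, $1$, and $0$ on the components $s$, $(\kappa,b,c)$, and $d$, respectively. These three components can therefore be scaled independently within $\mathcal W$, and within $\mathcal W^\perp$. In particular, the $s$-components of $\mathcal W^\perp$ form $\mathcal J^\perp$.

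For $Y\in\mathcal W^\perp$ and $\Delta=e$, equation (6) reads
$$7\operatorname{tr}s^3+3\operatorname{tr}s(\kappa^\top\kappa+bb^\top+c^\top c)=0.$$
Scaling $s$ shows that both terms vanish. Consequently,
$$\langle YY^\top Y,e\rangle=\operatorname{tr}s^3+\operatorname{tr}s(\kappa^\top\kappa+bb^\top+c^\top c)+\operatorname{tr}d^\top cb=\operatorname{tr}d^\top cb.\tag{9}$$
If $k=\min\{p,q\}$, the block $d$ is absent and (8) follows.

Suppose now that $k<\min\{p,q\}$. By maximality of $k$, every element of $\mathcal W$ has $d=0$. Thus $d$ is arbitrary in $\mathcal W^\perp$. There are two cases.

*Case 1: $\mathcal J\neq\mathbb S^k$.* Take $\Delta=e$ in (7). The upper-left blocks of $G$ and $H$ do not involve $d$, while $G_{12}=ac^\top+bd^\top$ and $H_{12}=a^\top b+c^\top d$. The terms linear in $d$ give
$$\operatorname{tr}d^\top c(a^\top s+sa^\top)b=0.$$
Keeping the terms quadratic in $s$, we obtain $cs^2b=0$. This holds for every $s\in\mathcal J^\perp$ and every pair $(b,c)$ that occurs in $\mathcal W^\perp$.

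Let $x=\sum_is_i^2$, where the $s_i$ form a basis of $\mathcal J^\perp$. Polarizing $\operatorname{tr}s^3=0$ on $\mathcal J^\perp$ shows that $x\in\mathcal J$.

We claim that $x>0$. Otherwise, a unit vector $v$ is annihilated by all of $\mathcal J^\perp$, so $vw^\top+wv^\top\in\mathcal J$ for all $w$. Squaring shows that also $ww^\top\in\mathcal J$ for $w\perp v$. These matrices span $\mathbb S^k$, a contradiction.

Thus $y=x^{-1/2}$ belongs to $\mathcal J$. Applying $T_y$ shows that $(yb,cy)$ occurs in $\mathcal W^\perp$ whenever $(b,c)$ does. Therefore $cb=(cy)x(yb)=0$, and (9) gives (8).

*Case 2: $\mathcal J=\mathbb S^k$.* Let $u\in\mathbb R^k$ be a unit vector. The spectral projection of $T_{uu^\top}$ for the eigenvalue $1$ sends an element of $\mathcal W$ to
$$\begin{bmatrix}0&uu^\top b\\cuu^\top&0\end{bmatrix}\in\mathcal W.\tag{10}$$
Summing over an orthonormal basis shows that $\mathcal W$ contains the diagonal and the off-diagonal parts of its elements.

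Adding $e$ to (10) gives a matrix of rank $k+\operatorname{rank}(cuu^\top b)$. Hence $cu=0$ or $u^\top b=0$ for every $u$. A vector space is not the union of two proper subspaces. It follows first that each element of $\mathcal W$ has $b=0$ or $c=0$, and then that one of these alternatives holds throughout $\mathcal W$. After transposing if necessary, $c=0$ on $\mathcal W$.

The blocks $b$ that occur in $\mathcal W$ are closed under left multiplication by symmetric matrices, and thus by all $k\times k$ matrices. They are therefore exactly the matrices whose rows lie in some fixed subspace.

It remains to show that $a$ is arbitrary in $\mathcal W$. Let $\kappa$ be skew-symmetric with $\operatorname{diag}(\kappa,0)\in\mathcal W^\perp$. In (6), take
$$Y=\begin{bmatrix}\kappa&0\\c&0\end{bmatrix},\qquad\Delta=\operatorname{diag}(y,0),$$
with arbitrary $c$ and $y\in\mathbb S^k$. The terms involving $c$ give $\operatorname{tr}(cy\kappa y^2c^\top)=0$. So $y\kappa y^2$ is skew-symmetric, that is, $y(\kappa y-y\kappa)y=0$. Then $\kappa$ commutes with all invertible symmetric matrices, and $\kappa=0$. Hence $\mathcal W$ is a block subspace. ∎

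We can now assemble the proof of the classification.

*Proof of Theorem 5.* By (1) and Proposition 2(b), we may study the central symmetry of the proper $\mathcal W$-sections of $\mathcal S$. Note that $\mathcal W$ is a block subspace if and only if $\mathcal V$ is. Clearly (a) implies (b).

Assume (b) and $\dim\mathcal W\geq2$. If the maximal rank is one, all elements of $\mathcal W$ share their column space or share their row space, so $\mathcal W$ is a block subspace. If $p=q=2$ and every element has equal singular values, then $\mathcal W$ lies in the union of the plane of scaled rotations and the plane of scaled reflections. It then equals one of these planes and is reflective of type 4. In all other cases, Lemmas 7 and 8 give (c).

Assume (c). Points and segments are symmetric. If $\mathcal W$ is reflective and $X\in\mathcal W^\perp$, then $X+\Delta$ and $X-\Delta$ have the same singular values for all $\Delta\in\mathcal W$, by Proposition 4(a). So $X$ is both the center of symmetry and the analytic center.

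Finally, let $\mathcal W=\{ETF^\top\}$ and let $X$ be the analytic center of a section, so that $E^\top YF=0$. For $\Delta=ETF^\top$, the nonzero eigenvalues of $N$ are those of $\operatorname{diag}(E^\top AE,F^\top BF)\widetilde T$. Hence the section is
$$\big\{X+ETF^\top:\ \sigma_1\big((E^\top AE)^{1/2}\,T\,(F^\top BF)^{1/2}\big)\leq1\big\},\tag{11}$$
which is symmetric about $X$. This is a form of the parametrization in [5]. ∎

Reflectivity depends on $\Pi$, while the other two alternatives in Theorem 5(c) do not. The next result shows that only those two hold for a generic QMI. In this sense it is a converse to the completion theorem of [4, 5].

**Proposition 9.** *Suppose that $\dim\mathcal V\geq2$ and that $\mathcal V$ is not a block subspace. Then, for almost all regular $\Pi$, almost no proper $\mathcal V$-section has a common center.*

*Proof.* If $\mathcal W$ is reflective, it is cube-closed, that is,
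$$\Delta Q^{-1}\Delta^\top P\Delta\in\mathcal V\quad\text{for all }\Delta\in\mathcal V.\tag{12}$$
These are bilinear equations in $(P,Q^{-1})$. By Theorem 5, it suffices to show that they do not hold identically on $\mathbb S^p\times\mathbb S^q$.

If they did, substituting $uu^\top$ and $vv^\top$ would give $(u^\top\Delta v)\Delta vu^\top\Delta\in\mathcal V$. By continuity, $\mathcal V$ would contain $xy^\top$ for all $x\in\operatorname{im}\Delta$ and $y\in\operatorname{im}\Delta^\top$. In particular, it would be spanned by rank-one matrices. Moreover, for nonzero $x_1y_1^\top,x_2y_2^\top\in\mathcal V$ it would contain $x_1y_2^\top$. This is trivial if the $x_i$ or the $y_i$ are parallel, and otherwise follows by taking their sum as $\Delta$. Thus $\mathcal V$ would be a block subspace. ∎

Since common centers are rare, it is natural to ask how close one estimate can come to being optimal for all norms. Every point of a section is optimal within a factor $2$. The second theorem gives the best factor in terms of the maximal rank.

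**Theorem 10.** *Let $\Pi$ be regular and $1\leq k\leq\min\{p,q\}$.*

*(a) If $\mathcal V$ has maximal rank $k$, then the analytic center $Z_{\rm a}$ of every proper $\mathcal V$-section $\mathcal X$ satisfies*
$$\operatorname{err}(Z_{\rm a},\mathcal X)\leq\frac{2k}{k+1}\operatorname{rad}\mathcal X\quad\text{for every norm}.$$

*(b) If $k<\max\{p,q\}$ and $0\leq\lambda<2k/(k+1)$, then there are a subspace $\mathcal V$ of maximal rank $k$ and a proper $\mathcal V$-section $\mathcal X$ such that no matrix $C$ satisfies $\operatorname{err}(C,\mathcal X)\leq\lambda\operatorname{rad}\mathcal X$ for every norm.*

*Proof.* By (1), we may take $\mathcal Z_p(\Pi)=\mathcal S$.

(a) We combine the usual trace argument for analytic centers (cf. [10, 12]) with an inertia count. Let $X$ be the analytic center and let $X+\Delta\in\mathcal X$. By Sylvester's law of inertia, $N$ has at most $k$ positive eigenvalues. They are at most $1$, and $\operatorname{tr}N=0$. Hence all eigenvalues are at least $-k$, which means that $X-\Delta/k\in\mathcal X$. Therefore $(1+1/k)|\Delta|\leq2\operatorname{rad}\mathcal X$.

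(b) After transposing if necessary, $p>k$. For $0<\varepsilon<1$, define the affine functions
$$\eta_i(X)=\frac{1-X_{ii}}{\varepsilon},\qquad\omega_i(X)=\frac{X_{k+1,i}}{\sqrt{2\varepsilon}},\qquad i=1,\dots,k.$$
Let $\mathcal X$ consist of the $X\in\mathcal S$ that vanish outside the leading $(k+1)\times k$ block and satisfy $\sum_i\eta_i(X)=1$. This is a proper section for a subspace of maximal rank $k$.

The columns of a contraction have length at most one, so $\omega_i^2\leq\eta_i$ on $\mathcal X$. Each of the $2k$ functions $\phi=\eta_i\pm2\omega_i/k$ thus satisfies $\min_{\mathcal X}\phi\geq-1/k^2$. Rotating the $i$th column of $\operatorname{diag}(I_k,0)$ towards the $(k+1)$th coordinate gives points of $\mathcal X$ with $\eta_i=1$ and $\omega_i=\pm\theta$, where $\theta=\sqrt{1-\varepsilon/2}$. Hence $\max_{\mathcal X}\phi\geq1+2\theta/k$.

Suppose that $C$ has the stated property. Proposition 2(a), applied to $\pm\sum_i\eta_i$, gives $\sum_i\eta_i(C)=1$. Applying it to the $2k$ functions $\phi$ and averaging, we obtain
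$$\frac1k\geq\Big(1-\frac\lambda2\Big)\Big(1+\frac{2\theta}k\Big)-\frac\lambda{2k^2}.$$
For $\theta=1$, this inequality is equivalent to $\lambda\geq2k/(k+1)$. It therefore fails for sufficiently small $\varepsilon$. ∎

## 4 Applications to data-driven modeling

Consider the system $x(t+1)=\Theta\,[x(t)^\top\ u(t)^\top]^\top+w(t)$ with $n$ states and $m\geq1$ inputs. The measurements give $X_+=\Theta\Psi+W$, where $\Psi$ stacks the state and input samples. Assume that $\Psi$ has full row rank and that $WW^\top\leq\Phi$ for a known $\Phi$.

The matrices $Z=\Theta^\top$ that explain the data form a set $\mathcal Z_{n+m}(\Pi)$. Here $\hat Z$ is the least-squares estimate, $P=\Psi\Psi^\top$, and $Q=\Phi-\hat W\hat W^\top$, where $\hat W$ is the least-squares residual. If the actual noise satisfies the bound strictly, then $\Pi$ is regular and all valid linear prior knowledge defines a proper section. We assume this below.

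### 4.1 Known entries

The most common prior knowledge fixes some entries of $Z$. In this case, the classification can be read off from the pattern of the remaining ones.

**Proposition 11.** *Let $\Pi$ be regular, and let $\mathcal V$ consist of the matrices supported on a set $\mathcal E$ of unknown entries. The conditions of Theorem 5 hold if and only if one of the following holds for some index sets $I$ and $J$:*

*(a) $\mathcal E=I\times J$.*

*(b) $\mathcal E=(I\times J)\cup(I^c\times J^c)$, and $P$ and $Q$ are block diagonal with respect to the partitions $(I,I^c)$ and $(J,J^c)$, respectively.*

*Proof.* Case (a) describes exactly the block subspaces spanned by matrix units, and includes $\dim\mathcal V\leq1$. Otherwise $\mathcal W$ must be reflective.

Types 3 and 4 contain no rank-one matrices. Type 2 has dimension larger than $p$, so two unknown entries would share a row. But $\mathbb S^p$ contains no plane of matrices of rank at most one.

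In type 1, every rank-one element lies in one of the two blocks. Each block is thus spanned by matrix units, which gives the pattern in (b). The two blocks have orthogonal column spaces and orthogonal row spaces in the coordinates (1) exactly when $P$ and $Q^{-1}$ are block diagonal. ∎

For example, two decoupled subsystems admit a common center for all values of the known entries precisely when $P$ and $Q$ are decoupled in the same way. For three or more decoupled subsystems, or for a block triangular pattern with at least two diagonal blocks, almost no section has a common center, whatever the data.

### 4.2 Constrained least squares and the analytic center

In the reflective case, the proof of Theorem 5 identifies the common center as the minimizer of
$$|P^{1/2}(Z-\hat Z)Q^{-1/2}|_{\rm F}$$
subject to the prior knowledge. For a block subspace, this weighted least-squares estimate can be far from optimal.

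To see this, take $\mathcal Z_p(\Pi)=\mathcal S$ and matrices $\begin{bmatrix}x&u\\u&v\end{bmatrix}$, where $x$ is unknown, $v\neq0$, and $u^2+v^2<1$. The section is the interval
$$\Big|x+\frac{u^2v}{1-v^2}\Big|\leq1-\frac{u^2}{1-v^2}.$$
As $u^2\uparrow1-v^2$, it shrinks to the point $x=-v$, while the least-squares estimate remains $x=0$. The ratio of its error to the Chebyshev radius is thus unbounded.

The analytic center avoids this loss. It is obtained by maximizing a concave function, and it is the common center in both the block and the reflective case. For arbitrary linear prior knowledge, Theorem 10 shows that its error is at most $2n/(n+1)$ times the optimal one in every norm. Since $p=n+m>n=q$, no estimator has a smaller guarantee for all norms and all linear prior knowledge.

## 5 Conclusions

For bounded QMI-induced sets with nonempty interior, we have determined the subspaces whose proper sections have a Chebyshev center common to all norms. Apart from points, lines, and block subspaces, they belong to four families, each of which requires a compatibility with the QMI. For every other subspace, almost no proper section has a common center. The analytic center is nevertheless optimal within the factor $2k/(k+1)$, which is sharp for $k<\max\{p,q\}$. Two questions remain open: the best factor for $k=p=q\geq2$, and the classification when only unitarily invariant norms are required to share a center.
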